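# Symmetry from Shyness: Generic Domains Admit No Shy Coupling of Reflected Brownian Motions

Claude

*Autonomous unpublished manuscript*

## Abstract

A co-adapted coupling of two reflected Brownian motions is *shy* if, with positive probability, the particles stay a positive distance apart forever. Bramson, Burdzy and Kendall asked when this can happen and conjectured that it requires symmetry. The existing non-existence criteria need convexity, non-positive curvature or control over the contraction of loops. We settle the generic form of their question: in every dimension and for every topology, the smooth bounded domains with no shy coupling contain an open dense set. This remains true if both particles may be steered by arbitrary bounded drifts. The proof treats a shy coupling as a multi-valued equivariance of the Brownian transition mechanism. We show that, in any smooth bounded domain, such an equivariance forces two distinct geodesic arcs of the boundary to have identical positive curvature functions. In the plane, this is a local rigid symmetry. Almost every small polynomial perturbation of the domain destroys all such pairs of arcs.

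## 1 Introduction

Couplings are usually designed to make two processes meet. Benjamini, Burdzy and Chen (2007) asked when a coupling can keep them apart. The basic example is the annulus $\{1<|z|<2\}$. If $X$ is a reflected Brownian motion there, then so is $-X$, and the two never come close. This construction disappears under the slightest asymmetric deformation of the annulus. It is much less clear that every other construction disappears too, because a coupling may adjust the correlation between the particles at each instant, using their whole past.

Bramson, Burdzy and Kendall (2013, Section 5) asked when shyness can exist. They conjectured that a domain with a shy coupling has one realized by a rigid symmetry, and that contractible domains have none. Their non-existence theorems reduce the problem to a game in which a lion pursues a man. That reduction gives no conclusion when the man can escape by running around a hole. It therefore leaves open whether shyness is exceptional at all, or whether it persists on some open set of domains. On metric graphs it does persist: if all vertices have degree at least three, a finite graph has a shy coupling whatever its edge lengths (Benjamini et al., 2007, Theorem 3.1).

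The question is related to an idea from representation learning. Ahuja, Hartford and Bengio (2021) showed that two representations following the same known stochastic mechanism can differ only by an *equivariance*, a bijection that commutes with the mechanism in distribution. Uniqueness can then be proved by finding what commutation demands of small transitions. The two particles of a coupling also follow one mechanism. They need not be related by a bijection, but we show that shyness produces a closed *relation* that commutes with the mechanism and avoids the diagonal.

Our main result is that such a relation forces an exact coincidence in the boundary: two distinct geodesic arcs must have the same positive curvature function. The reason is a difference of scales. A particle started on a wall is at height about $t^{1/2}$ after time $t$. If the wall has curvature $\kappa>0$, a height $v$ lengthens the route around it by a multiple of $\sqrt\kappa\,v^{3/2}$. The expected detour is thus of order $\sqrt\kappa\,t^{3/4}$, whereas everything the coupling can use to compensate is of order $t$. At a suitably chosen closest pair of positions, the two curvatures have to agree.

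Section 2 proves this necessary condition. Section 3 deduces that shy couplings are absent on an open dense set of domains, so both conjectures hold outside a nowhere dense set of smooth domains. We do not claim either conjecture for every domain. Section 4 recovers several earlier theorems from the same argument, Section 5 reviews related work, and Section 6 discusses limitations.

## 2 An equivariance-based obstruction

**Coupled dynamics.** Throughout, $D\subset\mathbb R^d$, $d\ge2$, is a bounded connected open set with $C^\infty$ boundary and inward unit normal $n$. Fix $M\ge0$. An *$M$-coupling* started at $(x,y)\in\overline D\times\overline D$ is a pair of $\overline D$-valued processes

$$
X_t=x+B_t+A_t+\int_0^t n(X_s)\,d\ell_s,\qquad Y_t=y+B'_t+A'_t+\int_0^t n(Y_s)\,d\ell'_s. \tag{1}
$$

Here $B,B'$ are standard Brownian motions with respect to a common filtration. The steering terms $A,A'$ are adapted, start at $0$ and are $M$-Lipschitz in time. The processes $\ell,\ell'$ are continuous and nondecreasing, and increase only when the corresponding particle is on $\partial D$. Each equation has a unique solution for every continuous driving path, and the solution depends continuously on the path and the starting point (Saisho, 1987).

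The $0$-couplings are the *co-adapted* couplings of reflected Brownian motions. They include the Markovian couplings of Benjamini et al. A coupling is *shy* if $\mathbb P(\inf_{t\ge0}|X_t-Y_t|>0)>0$.

**Geometry of the domain.** Let $v(z)$ be the distance from $z\in\overline D$ to $\partial D$. On a collar of the boundary, $v$ and the nearest-point projection $\pi$ onto $\partial D$ are smooth. For $z$ in the collar and a unit vector $u$, put

$$k(z,u)=\nabla^2v(z)(u,u).$$

For $z\in\partial D$ and tangent $u$, this is the normal curvature. It is positive on a round hole and nonpositive on the boundary of a convex domain.

Let $\rho$ be the shortest-path distance in $\overline D$. A *geodesic* is a unit-speed, locally shortest path in $\overline D$. We use the standard regularity theorem for such paths (Alexander, Berg and Bishop, 1987). A geodesic $\gamma$ has Lipschitz velocity, and almost everywhere

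$$
\gamma''=0\ \text{ where }\gamma\in D,\qquad \gamma''=-k(\gamma,\gamma')\,n(\gamma)\ \text{ and }\ k(\gamma,\gamma')\ge0\ \text{ where }\gamma\in\partial D. \tag{2}
$$

Thus $|\gamma''|\le C_0$, where $C_0$ bounds the principal curvatures of $\partial D$. A geodesic that lies in $\partial D$ is a geodesic of the Riemannian manifold $\partial D$, so it is determined by its position and velocity at one time.

### 2.1 From shy couplings to equivariant relations

**Definition 1. Equivariant relation.** A nonempty compact set $K\subset\overline D\times\overline D$ is an *equivariant relation* if, from each point of $K$, some $M$-coupling satisfies $(X_t,Y_t)\in K$ almost surely for every $t$. It is *symmetric* if it is invariant under $(x,y)\mapsto(y,x)$.

If $M=0$ and $K$ is the graph of a bijection $a$, then applying $a$ after a Brownian transition gives the same law as applying it before. This is equivariance in distribution in the sense of Ahuja et al. (2021). For a general relation, that identity becomes an inequality. If $\varphi,\psi$ are continuous, then the couplings in Definition 1 satisfy

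$$
\psi(y)\le\varphi(x)\ \text{ for all }(x,y)\in K\quad\Longrightarrow\quad \mathbb E\,\psi(Y_t)\le\mathbb E\,\varphi(X_t). \tag{3}
$$

Each expectation involves only one particle, so we can estimate it without knowing how the particles are correlated.

**Lemma 1.** *For each $\varepsilon>0$, one of the following holds.*

1. *Some symmetric equivariant relation is contained in $\{|x-y|\ge\varepsilon\}$.*
2. *There are $C,c>0$ such that every $M$-coupling, from every starting point, satisfies*

$$
\mathbb P\big(|X_s-Y_s|\ge\varepsilon\text{ for all }s\le t\big)\le Ce^{-ct}\qquad(t\ge0). \tag{4}
$$

In particular, a shy coupling yields a symmetric equivariant relation disjoint from the diagonal. The next lemma says that such a relation behaves like a multi-valued 1-Lipschitz map.

**Lemma 2.** *Let $K$ be an equivariant relation and $(x,y)\in K$. For each 1-Lipschitz path $x(s)$, $0\le s\le T$, in $\overline D$ starting at $x$, there is a 1-Lipschitz path $y(s)$ starting at $y$ with $(x(s),y(s))\in K$ for all $s$.*

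The proofs are in Sections A.1 and A.2 of the Appendix.

### 2.2 Identifying the curvature at a closest pair

Fix a symmetric equivariant relation $K$ disjoint from the diagonal, and put

$$L=\min_{(x,y)\in K}\rho(x,y)>0.$$

**Definition 2. Tight paths.** A 1-Lipschitz path $\sigma:[0,L]\to\overline D$ is a *tight segment* if $(\sigma(0),\sigma(L))\in K$. A path $\gamma:\mathbb R\to\overline D$ is a *tight line* if its restriction to every interval of length $L$ is a tight segment.

By the definition of $L$, tight segments are unit-speed shortest paths, and tight lines are geodesics. By symmetry of $K$, reversing a tight path gives a tight path.

Every tight segment $\sigma$ extends to a tight line. To see this, apply Lemma 2 to the pair $(\sigma(0),\sigma(L))$ and the path $x(s)=\sigma(s)$, and set $\sigma(L+s)=y(s)$. Repeat this, and do the same in the reverse direction.

The extension need not be unique, since a geodesic running along the wall can leave it on a tangent. Where it is unique, inequality (3) compares the curvatures at the two ends.

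**Lemma 3.** *Let $\gamma$ be a tight line, and let $h>0$ be smaller than both $L/2$ and the injectivity radius of $\partial D$. Suppose that*

- *$\gamma([-h,h])\subset\partial D$ and $\kappa:=k(\gamma(0),\gamma'(0))>0$;*
- *every tight line that equals $\gamma$ on $[h-L,0]$ also equals $\gamma$ on $[0,h]$.*

*Then $\gamma(-L)\in\partial D$. If in addition $\gamma([-L,h-L])\subset\partial D$, then $k(\gamma(-L),\gamma'(-L))\ge\kappa$.*

This is the $t^{3/4}$ comparison described in the introduction. It is proved in Section A.3.

**Definition 3. Twin arcs.** Two unit-speed geodesics $c_1,c_2$ of the manifold $\partial D$, defined on a common interval around $0$, are *twin arcs* if $c_1(0)\ne c_2(0)$ and

$$k(c_1(s),c_1'(s))=k(c_2(s),c_2'(s))>0\quad\text{for all }s.$$

**Theorem 2.1.** *Suppose that some symmetric equivariant relation avoids the diagonal, as is the case if $D$ has a shy $M$-coupling. Then $D$ has twin arcs.*

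*More precisely, suppose $\overline D\subset\{|z|\le R_0\}$. There are $\delta>0$ and a tight line $\gamma$ such that $\gamma(s)$ and $\gamma(s-L)$, $|s|\le\delta$, are twin arcs of curvature at least $1/(2R_0)$. The number $\delta$ depends only on $R_0$, a lower bound for the width of the collar, and upper bounds for $\nabla^2v$ and its derivative on the collar.*

*Proof.* We find a place where tight lines cannot leave the wall, and then apply Lemma 3 in both directions.

*Step 1: the outermost tight point.* The union $\Gamma$ of all tight segments is compact by the Arzelà–Ascoli theorem. Let $p\in\Gamma$ maximize $|z|$, and put $R=|p|\in(0,R_0]$. Choose a tight line $\gamma$ with $\gamma(0)=p$, and put $e=\gamma'(0)$.

The function $|\gamma|^2$ has a maximum at $0$, so $p\cdot e=0$ and $\gamma$ is not straight near $0$. Hence $p\in\partial D$. If $k(p,e)<1/R$, then (2) makes $(|\gamma|^2/2)''=1+\gamma\cdot\gamma''$ positive almost everywhere near $0$, which is impossible. So $k(p,e)\ge1/R_0$.

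*Step 2: nearby tight lines lie on the wall.* Choose $\tau>0$, and then $\eta>0$, so small that every geodesic $\sigma:\mathbb R\to\overline D$ with

$$|\sigma(0)-p|+|\sigma'(0)-e|\le\eta \tag{5}$$

has the following two properties:

- on $[-\tau,\tau]$ it stays in the collar and satisfies $k(\sigma,\sigma')\ge1/(2R_0)$;
- $|\sigma(0)\pm\tau\sigma'(0)|>R$ for both signs.

The second is possible because $|p\pm\tau e|\ge R+\tau^2/(2R_0+\tau)$. Both constants depend only on the quantities listed in the theorem.

Let $\sigma$ be a tight line satisfying (5). By (2), almost everywhere on $[-\tau,\tau]$, the second derivative of $v\circ\sigma$ is $k(\sigma,\sigma')$ off the boundary and $0$ on it. Thus $v\circ\sigma$ is convex and nonnegative. If it is positive at $0$, it is positive throughout $[-\tau,0]$ or throughout $[0,\tau]$. Then $\sigma$ is straight on that interval and reaches a point of norm greater than $R$. This contradicts $\sigma(\mathbb R)\subset\Gamma$. Therefore $\sigma(0)\in\partial D$.

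Put $\delta=\eta/(4+4C_0)$. Let $\mathcal T$ be the set of tight lines that have the same position and velocity as $\gamma$ at some time in $[-\delta,\delta]$. If $\sigma\in\mathcal T$ and $|s|\le2\delta$, then $\sigma(s+\cdot)$ satisfies (5). So $\sigma$ lies in $\partial D$ on $[-2\delta,2\delta]$. By uniqueness of geodesics in $\partial D$,

$$\sigma=\gamma\ \text{ on }[-2\delta,2\delta]\qquad\text{for all }\sigma\in\mathcal T. \tag{6}$$

*Step 3: the forward comparison.* By (6), the hypotheses of Lemma 3 hold for $\sigma(s+\cdot)$ whenever $\sigma\in\mathcal T$, $|s|\le\delta$ and $h$ is small. Its first conclusion gives

$$\sigma([-L-\delta,-L+\delta])\subset\partial D\qquad\text{for all }\sigma\in\mathcal T. \tag{7}$$

Write $\kappa(s)=k(\gamma(s),\gamma'(s))$. The second conclusion now applies to $\gamma(s+\cdot)$, and gives $\kappa(s-L)\ge\kappa(s)\ge1/(2R_0)$ for $|s|<\delta$.

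*Step 4: the backward comparison.* Fix $|s|<\delta$ and a small $h$ with $|s|+h\le\delta$. Let $\sigma$ be a tight line that equals $\gamma$ on $[s-L,s-h]$. Then $\sigma\in\mathcal T$. By (7), both $\sigma$ and $\gamma$ are geodesics of $\partial D$ on $[-L-\delta,-L+\delta]$. They have the same position and velocity at $s-L$, so they agree on $[s-L-h,s-L]$.

All hypotheses of Lemma 3 therefore hold for the reversed line $r\mapsto\gamma(s-L-r)$. We obtain $\kappa(s)\ge\kappa(s-L)$. Hence the two curvatures agree for $|s|<\delta$, and by continuity for $|s|\le\delta$. Finally, $\rho(\gamma(-L),\gamma(0))=L>0$, so the arcs are twins. ∎

Neither $M$ nor the separation $L$ enters the constant $\delta$. This uniformity will give openness in Section 3.

### 2.3 Planar domains

In the plane, curvature determines a curve, so the relation yields an actual local equivariance.

**Corollary 1.** *Suppose $D\subset\mathbb R^2$ has a shy $M$-coupling. Then some Euclidean isometry $a$ maps a neighbourhood in $\overline D$ of one boundary point onto a neighbourhood in $\overline D$ of another, and the boundary curvature $k$ is positive at both points. If the boundary components containing these points are real-analytic, then $a$ maps the first component onto the second.*

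*Proof.* Both twin arcs, with their normals, solve the Frenet equations $c''=-\kappa n$ and $n'=\kappa c'$ with the same $\kappa$. Let $a$ carry the initial point, tangent and normal of $c_1$ to those of $c_2$. Then $a\circ c_1=c_2$, and $a$ preserves the inward side. For the last claim, two connected closed analytic curves that share an arc coincide. ∎

For example, take any smooth bounded convex region and remove finitely many analytic holes with disjoint closures inside it. If the holes are pairwise non-congruent and none has a symmetry, there is no shy coupling, wherever the holes are placed.

## 3 Generic domains

Fix a closed ball $\Omega\subset\mathbb R^d$. Let $\mathcal D$ consist of the functions $G\in C^\infty(\Omega)$ that are positive on $\partial\Omega$, have $0$ as a regular value, and have a nonempty connected sublevel set $D_G=\{G<0\}$. Every smooth domain with closure in the interior of $\Omega$ arises in this way. A smooth perturbation of $G$ that is small in $C^1$ stays in $\mathcal D$ and gives a diffeomorphic domain.

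**Theorem 3.1.** *Let $d\ge2$ and $G\in\mathcal D$.*

1. *Fix $m\ge8d-7$. For Lebesgue-almost every polynomial $Q$ of degree at most $m$ with $G+Q\in\mathcal D$, the domain $D_{G+Q}$ has no twin arcs.*
2. *If $D_G$ has no twin arcs, then $G$ has a $C^3$-neighbourhood in $\mathcal D$ in which every domain satisfies (4) for all $M\ge0$ and $\varepsilon>0$.*

*Consequently, there is a $C^3$-open, $C^\infty$-dense set of smooth bounded domains that admit no shy co-adapted coupling of reflected Brownian motions, and no shy $M$-coupling for any $M$.*

The proof is in Section A.4. The first part is a dimension count: a pair of boundary geodesics depends on finitely many parameters, while equality of their curvature functions imposes infinitely many conditions. The second part follows from the uniformity in Theorem 2.1.

The theorem places no restriction on topology. It applies to generic perturbations of spherical shells, solid tori and planar domains with any number of holes. It also applies to generic smooth thickenings of a finite graph with all degrees at least three, although the graph itself has a shy coupling. Since $M$ is arbitrary, it covers reflected Langevin diffusions with bounded drift, even if the particles have different drifts or repel one another.

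## 4 Earlier results seen through tight lines

For smooth boundaries, the beginning of the proof of Theorem 2.1 recovers three known results and extends them to steered couplings.

**Convex domains.** Here the normal curvature satisfies $k\le0$, which contradicts Step 1.

**CAT(0) domains.** In a CAT(0) space every local geodesic is globally shortest (Bridson and Haefliger, 1999, Proposition II.1.4). A tight line would then be unbounded for $\rho$, which is impossible in $\overline D$.

**Star-shaped domains.** Put the origin at a star centre, so that $z\cdot n(z)\le0$ on $\partial D$. By (2), every geodesic satisfies $(|\gamma|^2/2)''\ge1$ almost everywhere. Again there is no tight line.

In each case the domain has no geodesic defined for all time. Lemma 3 is what allows us to treat domains that do have one.

## 5 Related works

| Work | Domains shown to have no shy coupling |
|---|---|
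| Benjamini et al. (2007) | Smooth, strictly convex, planar |
| Kendall (2009) | Convex planar, or strictly convex in any dimension |
| Bramson et al. (2013) | CAT(0), including simply connected planar |
| Bramson et al. (2014) | All loops uniformly well-contractible, including star-shaped |
| This paper | Smooth without twin arcs, and an open dense set of all smooth domains |

*Table 1: General non-existence criteria for bounded domains. The results of Bramson et al. assume uniform exterior sphere and interior cone conditions.*

**Shy couplings.** The closest work is that of Bramson et al. (2013, 2014). Besides the criteria in Table 1, they show that the man escapes whenever the domain contains a stable rubber band, a loop that locally minimizes length in a strong sense. They also construct domains with such a loop and no shy coupling, by attaching a larger region to a given domain (2014, Section 6). Theorem 3.1 shows that an arbitrarily small perturbation of a smooth domain is enough to exclude shyness. On manifolds without boundary, Pascu and Popescu (2016) construct shy couplings under geometric bounds that involve no symmetry.

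Lemma 2 is a form of the link between couplings and pursuit that Benjamini et al. found through large deviations and Bramson et al. developed through Girsanov's theorem. The compactness argument in Lemma 1 is standard in stochastic control. The exponent $3/2$ is known to govern the regularity of distance functions near obstacles (Albano, Basco and Cannarsa, 2022). Section A.4 uses the usual parametric transversality method, with polynomial perturbations as in Sauer, Yorke and Casdagli (1991). To our knowledge, the curvature comparison of Lemma 3 and its use at an outermost tight point are new.

**Equivariance.** Ahuja et al. (2021) characterize the ambiguity of learned representations by the equivariances of their mechanisms. For additive noise, they also use small transitions to constrain the Jacobian of an equivariance. Lemma 2 is an analogue of this constraint. Their theorems for stochastic mechanisms concern diffeomorphisms, so the arguments for relations and reflecting walls are proved here directly.

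## 6 Discussion and limitations

Shyness of reflected Brownian motion in a smooth domain requires an exact geometric coincidence, and is therefore confined to a nowhere dense set of domains. The annulus shows that some exceptional set is unavoidable.

We have not classified the exceptional domains. Twin arcs are necessary but not sufficient: a star-shaped domain with two congruent dents has twin arcs and no shy coupling. For $d\ge3$ we obtain equal curvature along two arcs, which is weaker than a local isometry. The proof also uses smoothness of the boundary and co-adaptedness, so it says nothing about polyhedral domains or couplings that anticipate the future. Finally, the constants in (4) come from compactness and are not explicit.

## A Appendix

### A.1 Proof of Lemma 1

Let $\mathcal P$ be the set of laws of $(x,y,B,B',A,A')$ in (1), with deterministic starting points and the topology of locally uniform convergence on paths. This set is tight. It is also closed, because weak limits preserve the Wiener marginals, the Lipschitz bounds, and the independence of each Brownian motion's future increments from the joint past. Hence $\mathcal P$ is compact.

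The set $\mathcal P$ is stable under restarting. Given the past at a fixed time $t$, the conditional law of $(X_t,Y_t)$ and the subsequent increments of $B,B',A,A'$ belongs to $\mathcal P$ almost surely.

Let $E_t$ be the event in (4). It is closed, since the solution of (1) is a continuous function of the data. Put $q(t)=\sup_{P\in\mathcal P}P(E_t)$. The supremum is attained, by upper semicontinuity. Restarting gives $q(s+t)\le q(s)q(t)$, so (4) holds if $q(t)<1$ for some $t>0$.

Otherwise the sets $\{P\in\mathcal P:P(E_t)=1\}$ are nonempty, compact and nested. Their intersection $\mathcal P_\infty$ is nonempty and compact. Let $K$ be the set of starting points of its members. It is compact, symmetric and contained in $\{|x-y|\ge\varepsilon\}$. Restarting a law in $\mathcal P_\infty$ at time $t$ almost surely gives another law in $\mathcal P_\infty$. Thus $(X_t,Y_t)\in K$ almost surely, and $K$ is equivariant. ∎

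### A.2 Proof of Lemma 2

*An upper bound on displacement.* Let $Z$ be either process in (1), started at $z$. We claim that for $r>0$,

$$
\limsup_{t\downarrow0}\ t\log\mathbb P\Big(\sup_{s\le t}\rho(z,Z_s)\ge r\Big)\le-\frac{r^2}{2}. \tag{8}
$$

For each $\eta>0$ there is $f\in C^\infty(\overline D)$ with

$$|f-\rho(z,\cdot)|\le\eta,\qquad|\nabla f|\le1+\eta,\qquad\partial_nf=0\ \text{ on }\partial D.$$

To construct it, take a small $\alpha>0$ and a smooth function $\chi$ with $0\le\chi'\le1$, $\chi=\alpha$ near $0$, and $\chi(w)=w$ for $w\ge2\alpha$. Consider the map that sends $c+wn(c)$ to $c+\chi(w)n(c)$ on the collar and is the identity elsewhere. It takes values in $\{v\ge\alpha\}$, moves points by at most $\alpha$, and has derivative of norm at most $1+O(\alpha)$. Let $f$ be this map followed by the mollification of $\rho(z,\cdot)$ at scale $\alpha/2$.

By Itô's formula, $f(Z_t)-f(z)$ is a martingale with quadratic variation at most $(1+\eta)^2t$, plus a term bounded by $C_\eta t$. For small $\eta$ and $t$, the exponential martingale inequality bounds the probability in (8) by

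$$\exp\Big(-\frac{(r-2\eta-C_\eta t)^2}{2(1+\eta)^2t}\Big).$$

Letting $t\downarrow0$ and then $\eta\downarrow0$ proves (8).

*One step.* We show that

$$
(x,y)\in K,\ x'\in\overline D\quad\Longrightarrow\quad(x',y')\in K\ \text{ for some }y'\text{ with }\rho(y,y')\le\rho(x,x'). \tag{9}
$$

First suppose $x,x'\in D$, and put $r=\rho(x,x')$. Run a coupling from $(x,y)$ as in Definition 1. Join $x$ to $x'$ by a smooth path in $D$ of length at most $r+\eta$, traversed at constant speed during $[0,t]$. If $x+B$ stays within a small enough fixed distance of this path and $Mt$ is small, then $X$ does not touch the boundary and $|X_t-x'|<\eta$. Schilder's lower bound therefore gives

$$\liminf_{t\downarrow0}\ t\log\mathbb P(|X_t-x'|<\eta)\ge-(r+\eta)^2/2.$$

By (8), for small $t$ this event is more likely than $\{\rho(y,Y_t)\ge r+2\eta\}$. So $K$ contains a pair $(x'',y'')$ with $|x''-x'|<\eta$ and $\rho(y,y'')<r+2\eta$. Let $\eta\downarrow0$ and use compactness.

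The process $X$ spends zero time on $\partial D$, by the occupation formula for $v(X)$ in the collar. Running the couplings of Definition 1 for short times shows that pairs with $x\in D$ are dense in $K$. Compactness and continuity of $\rho$ now give (9) in general.

*Paths.* Apply (9) successively along a partition of $[0,T]$, and join the resulting points by shortest paths. This gives a 1-Lipschitz path from $y$ that is related to $x(s)$ at the partition times. As the mesh tends to zero, a subsequence converges uniformly. Since $K$ is closed, the limit is the required path. ∎

### A.3 Proof of Lemma 3

Put $x_0=\gamma(-L)$, $x_1=\gamma(h-L)$ and $y_0=\gamma(0)$. Define

$$\Lambda=\{y:(x_1,y)\in K\},\qquad\varphi(x)=\rho(x,x_1),\qquad\psi(y)=\rho(y,\Lambda).$$

By (9), $\psi(y)\le\varphi(x)$ on $K$. We have $\varphi(x_0)=h$. Also $\psi(y_0)=h$, because $\gamma(h)\in\Lambda$, $\rho(x_1,\Lambda)\ge L$ and $\rho(x_1,y_0)=L-h$. We will expand both sides of (3) for a coupling started at $(x_0,y_0)$.

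For $c\in\partial D$, let $S_c$ be the restriction of $\nabla^2v(c)$ to the tangent space. The map $c\mapsto c+wn(c)$ has derivative $I+wS_c$. Write

$$b(z)=\sqrt{2v(z)/\kappa}.$$

*Step 1: a lower bound for $\psi$.* Let $\omega_y$ be a unit-speed shortest path from $y$ to $\Lambda$. As $y\to y_0$, any subsequential limit is a path of length at most $h$ from $y_0$ to $\Lambda$. Appending it to $\gamma|_{[h-L,0]}$ gives a tight segment, which extends to a tight line. By hypothesis, the limit is therefore $\gamma|_{[0,h]}$. The velocities converge as well, since they are uniformly Lipschitz.

Let $\lambda=\lambda(y)$ be the first time that $\omega_y$ meets $\partial D$. As $\kappa>0$, the path $\gamma$ is not straight on any interval $[0,\epsilon]$. Hence $\lambda$ exists for $y$ near $y_0$ and tends to $0$.

If $\lambda>0$, then $\omega_y|_{[0,\lambda]}$ is a straight segment tangent to $\partial D$ at its endpoint. Its direction $u$ tends to $\gamma'(0)$. The height $w(r)=v(\omega_y(\lambda-r))$ satisfies $w(0)=w'(0)=0$ and $w''=\kappa+o(1)$, uniformly on $[0,\lambda]$. Thus

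$$w'(r)=(\kappa+o(1))r,\qquad w(r)=(\kappa/2+o(1))r^2,\qquad\lambda=(1+o(1))\,b(y).$$

Project this segment to $\partial D$ by $\pi$. If $u_T$ is the component of $u$ tangent to $\partial D$ at the projected point, then $|u_T|^2=1-w'^2$. The squared speed of the projected path is

$$
|(I+wS)^{-1}u_T|^2=1-w'^2-2w\langle Su_T,u_T\rangle+O(w^2)=1-(2\kappa^2+o(1))r^2.
$$

Its length is therefore $\lambda-(\kappa^2/3+o(1))\,b(y)^3$. This also holds trivially when $\lambda=0$.

Let $F_1$ be the distance within $\partial D$ from $\gamma(-h)$. It is smooth near $y_0$, and $F_1(y_0)=h$. Now travel from $x_1$ along $\gamma$ to $\gamma(-h)$, then within $\partial D$ to $\pi(y)$, then along the projected segment, and finally along the rest of $\omega_y$. This route ends in $\Lambda$, so it has length at least $L$:

$$
L\le(L-2h)+F_1(\pi y)+\Big[\lambda-\Big(\frac{\kappa^2}{3}+o(1)\Big)b(y)^3\Big]+\big(\psi(y)-\lambda\big).
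$$

Rearranging gives, as $y\to y_0$,

$$
\psi(y)\ge2h-F_1(\pi y)+\Big(\frac{\kappa^2}{3}+o(1)\Big)b(y)^3. \tag{10}
$$

*Step 2: upper bounds for $\varphi$.* If $x_0\in D$, fix a small $\epsilon\in(0,h)$. For $x$ near $x_0$,

$$
\varphi(x)\le|x-\gamma(\epsilon-L)|+h-\epsilon. \tag{11}
$$

The right side is smooth near $x_0$ and equals $h$ at $x_0$.

Suppose instead that $\gamma([-L,h-L])\subset\partial D$, and put $\tilde\kappa=k(x_0,\gamma'(-L))$. Let $F_2$ be the distance within $\partial D$ to $x_1$. It is smooth near $x_0$, and $F_2(x_0)=h$. For $x$ near $x_0$, let $c(r)$ be the unit-speed shortest geodesic of $\partial D$ from $\pi(x)$ to $x_1$. Then $c'(0)\to\gamma'(-L)$ as $x\to x_0$.

Set $w(r)=\frac\kappa2(b(x)-r)_+^2$. The path $c(r)+w(r)n(c(r))$ joins $x$ to $x_1$ in $\overline D$, and its squared speed is

$$w'^2+|(I+wS)c'|^2=1+w'^2+2w\,(\tilde\kappa+o(1)).$$

Use $\sqrt{1+\xi}\le1+\xi/2$, together with $\int w'^2/2=\kappa^2b(x)^3/6$ and $\int w=\kappa b(x)^3/6$. As $x\to x_0$, we get

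$$
\varphi(x)\le F_2(\pi x)+\Big(\frac{\kappa^2+\kappa\tilde\kappa}{6}+o(1)\Big)b(x)^3. \tag{12}
$$

*Step 3: expectations.* Let $Z$ be either process in (1), started at $z$, and let $U$ be a small neighbourhood of $z$. By (8), $Z$ leaves $U$ before time $t$ with probability $O(t)$. Suppose $f$ is smooth on $\overline U\cap\overline D$, with $\partial_nf=0$ on $U\cap\partial D$. Itô's formula gives

$$
\mathbb E[f(Z_t);Z_t\in U]=f(z)+O(t). \tag{13}
$$

This applies to $F_1\circ\pi$, to $F_2\circ\pi$, and to the right side of (11).

Now let $z\in\partial D$. Until $Z$ leaves $U$, the process $v(Z)$ is the Skorokhod reflection at $0$ of $W_t+O(t)$. Here $W$ is a standard one-dimensional Brownian motion, because $|\nabla v|=1$, and the bound on the error is deterministic. Reflection on the half-line is Lipschitz in the supremum norm, so until that exit time

$$v(Z_t)=W_t-\min_{s\le t}W_s+O(t).$$

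The main term has the law of $\sqrt t\,|W_1|$. Therefore

$$
\mathbb E[b(Z_t)^3;Z_t\in U]=(\mu+o(1))\,t^{3/4},\qquad\mu=(2/\kappa)^{3/2}\,\mathbb E|W_1|^{3/2}>0. \tag{14}
$$

Run a coupling from $(x_0,y_0)$ as in Definition 1. Apply (13) and (14) to (10), letting first $t$ and then the size of $U$ tend to zero. With (3), this yields

$$
\frac{\kappa^2}{3}\mu\ \le\ \liminf_{t\downarrow0}\frac{\mathbb E\psi(Y_t)-h}{t^{3/4}}\ \le\ \limsup_{t\downarrow0}\frac{\mathbb E\varphi(X_t)-h}{t^{3/4}}.
$$

If $x_0\in D$, then (11) and (13) make the last term at most $0$, a contradiction. So $x_0\in\partial D$. If $\gamma([-L,h-L])\subset\partial D$, then (12)–(14) make the last term at most $\mu(\kappa^2+\kappa\tilde\kappa)/6$. Hence $\tilde\kappa\ge\kappa$. ∎

### A.4 Proof of Theorem 3.1

*Part 1.* Let $V$ be the space of polynomials of degree at most $m$, and put $r=4d-4$. Any two $r$-jets at distinct points $z_1,z_2$ are realized by a member of $V$. Indeed, take an affine function $l$ with $l(z_1)=1$ and $l(z_2)=0$. The products of $l^{r+1}$ with polynomials of degree at most $r$ realize every $r$-jet at $z_1$ and have zero $r$-jet at $z_2$. Their degree is at most $2r+1=8d-7$. Now exchange the two points and add.

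For $Q\in V$, write $H=G+Q$. Given $z$ with $\nabla H(z)\ne0$ and a unit vector $u$, define $c$ and $\kappa$ near $0$ by

$$
c''=-\frac{\nabla^2H(c)(c',c')}{|\nabla H(c)|^2}\nabla H(c),\quad c(0)=z,\quad c'(0)=u,\qquad\kappa=-\frac{\nabla^2H(c)(c',c')}{|\nabla H(c)|}. \tag{15}
$$

If $H(z)=0$ and $\nabla H(z)\cdot u=0$, then $c$ is a geodesic of $\{H=0\}$ and $\kappa=k(c,c')$. The derivative $\kappa^{(j)}(0)$ is a smooth function of $u$ and the $(j+2)$-jet of $H$ at $z$.

Consider the tuples $(Q,z_1,u_1,z_2,u_2)$ in which $z_1\ne z_2$ are interior points of $\Omega$, $\nabla H(z_i)\ne0$ and $|u_i|=1$. They form a manifold of dimension $\dim V+4d-2$. On it, define a smooth map $\Phi$ to $\mathbb R^{4d-1}$ with components

$$
H(z_i),\quad\nabla H(z_i)\cdot u_i\quad(i=1,2),\qquad\kappa_1^{(j)}(0)-\kappa_2^{(j)}(0)\quad(0\le j\le4d-6).
$$

Every pair of twin arcs gives a zero of $\Phi$. We claim that, at each zero, the derivative of $\Phi$ with respect to $Q$ is surjective.

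Let $Q_{i,j}\in V$ have the $r$-jet of $\langle z-z_i,u_i\rangle^j$ at $z_i$ and zero $r$-jet at the other point. The four directions $Q_{i,0},Q_{i,1}$ vary the first four components independently.

For $0\le j\le4d-6$, the direction $Q_{1,j+2}$ leaves those four components unchanged, as well as the relevant derivatives of $\kappa_2$. Along $c_1$ it perturbs the differential equation in (15) by $O(s^j)$. The resulting first variation of $(c_1,c_1')$ is $O(s^{j+1})$, so the first variation of $\kappa_1(s)$ is

$$-\frac{(j+2)(j+1)}{|\nabla H(z_1)|}\,s^j+O(s^{j+1}).$$

These directions act on the remaining components of $\Phi$ by a triangular matrix with nonzero diagonal. This proves the claim.

Thus $\Phi^{-1}(0)$ is empty or a smooth manifold of dimension $\dim V-1$. Its projection to $V$ has Lebesgue measure zero, which proves part 1.

*Part 2.* Suppose the conclusion fails. By Lemma 1, there are $G_j\to G$ in $C^3$ such that each $D_{G_j}$ has a symmetric equivariant relation avoiding the diagonal, for some steering bound $M_j$.

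Convergence in $C^3$, with $0$ a regular value of $G$, gives a common collar width and common bounds on the second and third derivatives of the distance functions. Theorem 2.1 therefore supplies, for a single $\delta>0$ and all large $j$, twin arcs

$$c_{1,j}(s)=\gamma_j(s),\qquad c_{2,j}(s)=\gamma_j(s-L_j),\qquad|s|\le\delta,$$

with common curvature $\kappa_j\ge1/(2R_0)$. By (15), along a subsequence they converge in $C^2$ to geodesics $c_1,c_2$ of $\partial D_G$ with common curvature $\kappa\ge1/(2R_0)$. If $c_1(0)\ne c_2(0)$, these are twin arcs, a contradiction.

If $c_1(0)=c_2(0)$, then $L_j\to0$. This is because $L_j$ is the intrinsic distance between $c_{1,j}(0)$ and $c_{2,j}(0)$, and the boundaries are locally graphs with a common Lipschitz constant. The functions $\kappa_j$ are $L_j$-periodic on $[-\delta,\delta]$ and converge uniformly, so $\kappa$ is constant. Then $c_1$ and $c_1(s_0+\cdot)$ are twin arcs on a smaller interval, for any small $s_0\ne0$. This is again a contradiction, and part 2 follows.

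Finally, take the union of the neighbourhoods in part 2 over all $G$ without twin arcs. It is $C^3$-open, and part 1 with arbitrarily small $Q$ shows that it is $C^\infty$-dense. Every domain in it satisfies (4) for all $M$ and $\varepsilon$, and so has no shy $M$-coupling. ∎
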